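# Self-certifying block Krylov iteration for low-rank approximation: Design, analysis, and limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized block Krylov iteration is designed to approximate a matrix in the spectral norm, but its usual stopping rules do not track this norm. This paper shows that the iteration can bound its own spectral-norm error without further access to the matrix. First, it constructs a certificate that holds with prescribed probability for every matrix and block size, at all depths simultaneously. Second, it proves that the certificate attains the a priori gapless rate and that it follows the true error of a shorter run with one column fewer. The loss of one column is unavoidable. Last, for a signal buried in noise, it determines the number of multiplications that a valid stopping rule needs, including the leading constant. Excluding a hidden singular value takes half as many multiplications as capturing one.

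## 1. Motivation

Tropp and Webber [18] recommend randomized block Krylov iteration (`RBKI`) and its Nyström variant (`NysBKI`) for matrices with slowly decaying singular values. They measure error in the spectral norm, and they treat the number of sequential matrix multiplications as the main cost. To keep this number small, they advise stopping adaptively.

The two stopping rules in [18, Sec. 6.2] measure other quantities. The first monitors the Frobenius or trace norm, which noise dominates in exactly the problems that call for Krylov methods. The second monitors the residuals of the computed singular vectors, so it can overlook a vector that has not been computed. For example, apply `NysBKI` with block size $k$ to $I+uu^*$, where $u\in\mathbb R^N$ is a unit vector. After one step, all residuals have size $O(\sqrt{k/N})$, yet the dominant eigenvector is missing.

One remedy is to run a second Krylov method on the error matrix. This check can take more multiplications than the approximation did, and it must be repeated whenever it fails. We therefore ask:

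> Can `RBKI` and `NysBKI` certify their spectral-norm error from the products they have already computed? How early can a valid rule stop?

The difficulty is that the error matrix depends on the random starting vectors, so those vectors cannot serve as independent probes. We get around it by deleting one *eigenvalue* at a time in the analysis.

## 2. Certified matrix approximation: Overview

This section describes the main certificate and summarizes the guarantees.

### 2.1. Framework

Let $H\in\mathbb R^{N\times N}$ be positive semidefinite (psd), with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$. Draw a Gaussian matrix $\Omega\in\mathbb R^{N\times k}$. The vectors $\omega_i=\Omega^*u_i$ are independent and Gaussian. At depth $q$, put
$$
M_q=\begin{bmatrix}\Omega&H\Omega&\cdots&H^{q-1}\Omega\end{bmatrix},\qquad \mathcal K_q=\operatorname{range}(H^{1/2}M_q).
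$$
Let $\Pi_q$ be the orthogonal projection onto $\mathcal K_q$. The Nyström approximation and its error are
$$
\hat H_q=H^{1/2}\Pi_qH^{1/2},\qquad e_q=\|H-\hat H_q\|=\|(I-\Pi_q)H(I-\Pi_q)\|.
$$
The error $e_q$ is nonincreasing in $q$. This model covers both algorithms.

- `NysBKI` with $m=q$ multiplications corresponds to $H=A$ and $e_q=\|A-\hat A\|$.
- `RBKI` with $m=2q$ multiplications corresponds to $H=A^*A$ and $e_q=\|A-\hat A\|^2$. Indeed, $(A-\hat A)^*(A-\hat A)=H-\hat H_q$. The polar factor of $A$ identifies $\mathcal K_q$ with the range of $\hat A$.

In both cases, the computed products determine the *moments*
$$
\Omega^*H^j\Omega=\sum\nolimits_i\lambda_i^j\,\omega_i\omega_i^*,\qquad 0\le j\le 2q. \tag{2.1}
$$

### 2.2. The sensitivity certificate

Each polynomial $p(x)=\sum_{j<q}p_jx^j$ with coefficients in $\mathbb R^k$ generates a vector in $\mathcal K_q$:
$$
v(p)=\sum\nolimits_{j<q}H^{j+1/2}\Omega p_j,\qquad u_i^*v(p)=\sqrt{\lambda_i}\;\omega_i^*p(\lambda_i).
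$$
Imagine appending a phantom eigenvalue $\lambda$ to $H$ and a row $\omega^*$ to $\Omega$. The squared cotangent of the angle between the phantom eigenvector and the resulting Krylov space would be
$$
Q_\lambda(\omega)=\sup\bigl\{\lambda\,(\omega^*p(\lambda))^2:\ \deg p<q,\ \|v(p)\|\le1\bigr\}\in[0,\infty]. \tag{2.2}
$$
This quadratic form depends only on the moments, so the algorithm can evaluate it.

Fix a failure probability $\delta\in(0,1)$. The *sensitivity* is a lower quantile of (2.2) over a fresh Gaussian vector $\omega\in\mathbb R^k$:
$$
\kappa_q(\lambda)=\sup\bigl\{x\ge0:\ \mathbb P_\omega\{Q_\lambda(\omega)<x\}\le\alpha_q\bigr\},\qquad \alpha_q=\frac{\delta}{q(q+1)(kq+1)}. \tag{2.3}
$$
We will show that a real eigenvector is captured at least as well as a phantom. This leads to the certificate
$$
U_q=\inf_{t\ge0}\left\{t+(kq+1)\sup_{\lambda>t}\frac{\lambda-t}{1+\kappa_q(\lambda)}\right\}. \tag{2.4}
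$$
The formula does not involve a target rank, a spectral gap, or the dimension.

### 2.3. Theoretical analysis

With probability at least $1-\delta$, the bound $e_q\le U_q$ holds for every $q$ (Theorem 5.1). The user may therefore inspect it after each step and stop at will.

For any comparison rank $r<k$, with probability at least $1-\delta$, the certificate satisfies
$$
\log\frac{U_q}{\sigma_{r+1}(A)^2}\le\frac{[\log\rho+O(\log(km/\delta))]^2}{4(m-2)^2}, \tag{RBKI}
$$
$$
\log\frac{U_q^2}{\sigma_{r+1}(A)^2}\le\frac{[\log\rho+O(\log(km/\delta))]^2}{8(m-1)^2}, \tag{NysBKI}
$$
where $\rho=\sum_{i>r}\lambda_i/\lambda_{r+1}$. The constants $1/4$ and $1/8$ are those of the a priori bounds in [18, Thm. 9.1], but the left-hand sides now contain a computable quantity. Theorem 5.2 also covers ranks far above the block size.

Finally, suppose $A$ has $r$ singular values above a tolerance $\zeta>1$, while the others fill $[0,1]$. For $k\ge2r+2$, the least number of `RBKI` multiplications needed to certify $\|A-\hat A\|\le\zeta$ is
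$$
(1+o(1))\max\left\{\frac{\log N}{2\operatorname{arcosh}\sigma_r(A)},\ \frac{\log N}{4\operatorname{arcosh}\zeta}\right\}.
$$
The first term is the cost of capturing the signal. The second is the cost of proving that nothing else exceeds the tolerance. A refined certificate attains this count, and no valid stopping rule improves on it (Theorem 6.2).

### 2.4. Plan for the paper

Section 3 reviews earlier work, and Section 4 gives pseudocode. Section 5 analyzes the sensitivity certificate, and Section 6 treats optimal stopping. Section 7 concludes.

### 2.5. Notation

Matrices are real, and arithmetic is exact. A Gaussian matrix or vector has independent standard normal entries. We write $\|\cdot\|$ for the Euclidean or spectral norm, $T_j$ for the Chebyshev polynomial of degree $j$, and $d_{\rm TV}$ for total variation distance. When the depth is understood,
$$
\theta_i=\lambda_i(\hat H_q)\le\lambda_i,\qquad s_i=\|(I-\Pi_q)u_i\|^2=\sin^2\angle(u_i,\mathcal K_q).
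$$
We set $\lambda_i=0$ for $i>N$ and omit those indices from sums. We often use the relations
$$
T_j(2\cosh^2x-1)=\cosh(2jx)\ge\tfrac12\mathrm e^{2jx},\qquad \cosh^2x\le \mathrm e^{x^2}. \tag{2.5}
$$

## 3. History

This section places the certificates in context and identifies the ideas they borrow.

### 3.1. A posteriori estimates

Dixon [6] and Kuczyński and Woźniakowski [12] showed how to bound a spectral norm using fresh random vectors. Halko et al. [10, Sec. 4.3] apply such probes to the error of a low-rank approximation. A single product essentially measures the Frobenius norm, while the standard guarantee for a factor $1+\varepsilon$ requires order $\varepsilon^{-1/2}\log N$ further multiplications.

Other estimators reuse the existing products. Yu et al. [19] track the Frobenius error when $\|A\|_{\rm F}$ is available, and Epperly and Tropp [8] estimate it by leaving out one test vector. Smith et al. [17] use the next block of an adaptive factorization as an indicator of the spectral error.

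The closest precedent is due to van Dorsselaer, Hochstenbach, and van der Vorst [7]; see also [11]. They obtain probabilistic bounds on the *extreme* eigenvalues from the growth of the computed Lanczos polynomials. We share the idea of evaluating these polynomials outside the known spectrum. A low-rank error bound must also exclude eigenvalues that hide among those already found. Proposition 6.3 shows that a single starting vector cannot do so.

The form (2.2) is a matrix Christoffel–Darboux kernel [5], and Lemma 5.3 rests on the classical leave-one-out formula for leverage scores. To our knowledge, the resulting certificate is new.

### 3.2. A priori bounds and lower bounds

Gapless bounds for block Krylov iteration appear in [15, 18], with extensions to small blocks in [3, 14]. They bound the error in terms of the unknown spectrum.

Our refined certificate combines two known facts. A Krylov method determines moments up to twice its depth [9], and a bilinear sketch reveals large singular values above a noise level set by a Frobenius norm [1, 13].

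Lower bounds for finding eigenvectors and low-rank approximations appear in [2, 16]. Our lower bound for stopping compares the moment distributions of two spectra, a strategy that Chewi et al. [4] used for sampling problems.

## 4. Pseudocode

This section explains how to evaluate the sensitivity, introduces the refined certificate, and states the stopping rule.

### 4.1. Evaluating the sensitivity

When $M_q^*HM_q$ is nonsingular,
$$
Q_\lambda(\omega)=\lambda\,z^*(M_q^*HM_q)^{-1}z,\qquad z=(\omega,\lambda\omega,\dots,\lambda^{q-1}\omega).
$$
An implementation should use an orthonormal basis. For `RBKI`, the orthogonalization coefficients give
$$
A\Omega=X_1B_0,\qquad AA^*X_j=X_{j-1}B_{j-1}^*+X_jC_j+X_{j+1}B_j,
$$
with $X_0=0$. Starting from $P_0=0$ and $P_1=B_0^{-1}$, we compute
$$
P_{j+1}B_j=\lambda P_j-P_jC_j-P_{j-1}B_{j-1}^*,\qquad Q_\lambda(\omega)=\lambda\sum\nolimits_{j\le q}\|P_j^*\omega\|^2 .
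$$
Forming this quadratic form costs $O(qk^3)$ operations for each $\lambda$.

Let $\chi_h$ be the $\alpha_q$-quantile of the chi-squared distribution with $h$ degrees of freedom. Then $\kappa_q(\lambda)$ is at least $\chi_h$ times the $h$th largest eigenvalue of $Q_\lambda$. The certificate remains valid with any lower bound for $\kappa_q$ and any choice of $t$.

### 4.2. The cross-moment certificate

In a moment $\Omega^*f(H)\Omega$, noise eigenvalues contribute to the diagonal in proportion to their number. Off the diagonal, they contribute in proportion to its square root. The second certificate exploits this cancellation.

For $0\le r\le k/2-1$, let $\Omega_1$ contain the first $r+1$ columns of $\Omega$, and let $\Omega_2$ contain the next $r+1$. For each scale $b$ in the grid $\mathcal B_q=\{\mathrm e^{\ell/q^2}:\ell\in\mathbb Z\}$, define
$$
f_b(x)=\frac xb\,T_{2q-1}\Bigl(\frac{2x}b-1\Bigr),\qquad \mu_r(b)=\sigma_{\min}\bigl(\Omega_1^*f_b(H)\Omega_2\bigr).
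$$
Since $f_b$ has degree $2q$, the moments determine $\mu_r(b)$. Set
$$
t_{r,q}=\inf_{b\in\mathcal B_q}b\cosh^2\left(\frac{\log(2+2\mu_r(b)/\gamma_q)}{4q-2}\right),\qquad \gamma_q=\left(\frac{\delta}{k^3q^3(q+1)}\right)^2, \tag{4.1}
$$
$$
V_q=\min_{0\le r\le k/2-1}\left\{t_{r,q}+r\sup_{\lambda\ge\theta_r}\frac{\lambda}{1+\kappa_q(\lambda)}\right\}. \tag{4.2}
$$
The second term is absent when $r=0$, and $V_q=\infty$ when $k=1$. Restricting (4.1) to finitely many scales preserves validity.

### 4.3. The stopping rule

**Algorithm 4.1** (`RBKI` or `NysBKI` with a certified error).

**Input:** Matrix $A$; block size $k$; tolerance $\tau$ for $e_q$; parameter $\delta$.
**Output:** Approximation $\hat A$ and an error bound.

1. Draw a Gaussian matrix $\Omega\in\mathbb R^{N\times k}$.
2. For $q=1,2,\dots$:
   - Advance the iteration to depth $q$, retaining the orthogonalization coefficients.
   - Evaluate $U_q$ from (2.4) and $V_q$ from (4.2).
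   - If $\min\{U_q,V_q\}\le\tau$, return $\hat A$ and this bound.

## 5. Analysis of the sensitivity certificate

In this section, we prove that $U_q$ is an upper bound and that it is not wasteful. The proof of the first result appears in Section 5.1.

**Theorem 5.1 (Validity at all depths).** *Fix a psd matrix $H$ and a block size $k\ge1$. With probability at least $1-\delta$, the following statements hold for every $q\ge1$.*

1. *The error satisfies $e_q\le U_q$.*
2. *For $i\le\min\{kq,N\}$, put $\bar s_i=\sup_{\lambda\ge\theta_i}(1+\kappa_q(\lambda))^{-1}$. Then*
$$
s_i\le\bar s_i\qquad\text{and}\qquad(1-i\bar s_i)\lambda_i\le\theta_i\le\lambda_i.
$$

Part 2 concerns the true $i$th eigenpair, so it supplies the ordering information that a residual test lacks.

To describe the size of the certificate, define
$$
\Lambda_q(\rho,h)=\log\frac{4\mathrm e\,(kq+1)\bigl(\sqrt\rho+\sqrt h+\sqrt{2\log(1/\delta)}\bigr)^2}{\chi_h}.
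$$
Since $\chi_h\ge\alpha_q^2$, we have $\Lambda_q(\rho,h)\le\log\rho+O(\log(kq/\delta))$ for $\rho\ge1$, $h\le k$, and $q\ge2$. The proof of the next result appears in Section 5.2.

**Theorem 5.2 (Efficiency).** *Fix a psd matrix $H$. Each of the following statements holds with probability at least $1-\delta$.*

1. *Let $0\le r<k$ with $\lambda_{r+1}>0$, and put $\rho=\sum_{i>r}\lambda_i/\lambda_{r+1}$. For all $q\ge2$,*
$$
\log\frac{U_q}{\lambda_{r+1}}\le\frac{\Lambda_q(\rho,k-r)^2}{16(q-1)^2}.
$$
2. *Let $1\le h<k$ and $1\le j<q$. Let $R$ be the error matrix $H-\hat H_{q-j}$ of the run that uses only the first $k-h$ columns of $\Omega$. If $R=0$, then $U_q=0$. Otherwise,*
$$
\log\frac{U_q}{\|R\|}\le\frac{\Lambda_q(\operatorname{tr}R/\|R\|,\,h)^2}{16j^2}.
$$

Part 2 compares the certificate with an actual error. With $h=1$, it converts any a priori bound for block size $k-1$ into a bound for the certificate at block size $k$. The price is a factor $1+\varepsilon$ and $O(\varepsilon^{-1/2}\Lambda_q)$ further steps. In particular, the small-block guarantees of [3, 14] carry over, and block size two can certify approximations of arbitrarily high rank.

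### 5.1. Real eigenvectors and phantoms

The first lemma is the only probabilistic step in the proof of validity.

**Lemma 5.3 (Phantom comparison).** *For every $i\le N$ and $q\ge1$,*
$$
\mathbb P\left\{s_i>\frac1{1+\kappa_q(\lambda_i)}\right\}\le\alpha_q .
$$

*Proof.* Define $Q^{(i)}_\lambda$ as in (2.2), replacing the constraint $\|v(p)\|\le1$ by
$$
\sum\nolimits_{\ell\ne i}\lambda_\ell\,(\omega_\ell^*p(\lambda_\ell))^2\le1 .
$$
Let $\kappa^{(i)}$ be the quantile (2.3) of $Q^{(i)}_{\lambda_i}$. The new constraint is weaker, so $Q^{(i)}_{\lambda_i}\ge Q_{\lambda_i}$ pointwise. Hence $\kappa^{(i)}\ge\kappa_q(\lambda_i)$ for every realization of $\Omega$. By homogeneity,
$$
\cot^2\angle(u_i,\mathcal K_q)=\sup\bigl\{(u_i^*v)^2:\ v\in\mathcal K_q,\ \|v-u_iu_i^*v\|\le1\bigr\}=Q^{(i)}_{\lambda_i}(\omega_i). \tag{5.1}
$$

The function $Q^{(i)}_{\lambda_i}$ does not depend on $\omega_i$. Conditionally on the other $\omega_\ell$, the vector $\omega_i$ is therefore a fresh Gaussian argument. The map $x\mapsto\mathbb P\{X<x\}$ is left-continuous for any random variable $X$ with values in $[0,\infty]$. Thus (5.1) falls below $\kappa^{(i)}$ with probability at most $\alpha_q$. The identity $\sin^2=1/(1+\cot^2)$ completes the proof. ∎

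The second lemma explains why the dimension is absent from (2.4).

**Lemma 5.4 (From angles to errors).** *For every $t\ge0$,*
$$
e_q\le t+\sum\nolimits_{i\le kq+1}(\lambda_i-t)_+\,s_i .
$$
*Moreover, $\theta_i\ge(1-s_1-\dots-s_i)\lambda_i$ for each $i\le N$.*

*Proof.* Put $n=kq+1$. If $t\ge\lambda_n$, then
$$
H\preccurlyeq tI+\sum\nolimits_{i\le n}(\lambda_i-t)_+u_iu_i^*.
$$
Conjugate by $I-\Pi_q$ and take norms to obtain the first claim.

Suppose instead that $t<\lambda_n$. Since $\dim\mathcal K_q\le n-1$, we have $\sum_{i\le n}s_i\ge1$. The previous case, applied at $\lambda_n$, gives
$$
e_q\le\lambda_n+\sum_{i\le n}(\lambda_i-t)s_i-(\lambda_n-t)\sum_{i\le n}s_i\le t+\sum_{i\le n}(\lambda_i-t)s_i .
$$

For the second claim, we may assume $s_1+\dots+s_i\le1$. Take a unit vector $y$ in the span of $u_1,\dots,u_i$, and set $x=H^{1/2}y$. Cauchy–Schwarz gives $\|(I-\Pi_q)x\|^2\le(s_1+\dots+s_i)\|x\|^2$. Therefore,
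$$
y^*\hat H_qy=\|\Pi_qx\|^2\ge(1-s_1-\dots-s_i)\lambda_i .
$$
The minimax principle finishes the argument. ∎

*Proof of Theorem 5.1.* We have $\sum_q(kq+1)\alpha_q=\delta$. By Lemma 5.3, with probability at least $1-\delta$,
$$
s_i\le\frac1{1+\kappa_q(\lambda_i)}\qquad\text{for all }q\ge1\text{ and }i\le\min\{kq+1,N\}. \tag{5.2}
$$
Substituting (5.2) into Lemma 5.4 proves part 1. For $\ell\le i$, we have $\lambda_\ell\ge\theta_i$, so (5.2) gives $s_\ell\le\bar s_i$. The second claim of Lemma 5.4 then proves part 2. ∎

### 5.2. Chebyshev witnesses

To bound $U_q$ from above, we exhibit polynomials that force the sensitivity to be large.

**Lemma 5.5 (Witness bound).** *Let $b,\beta>0$ and $j\ge1$. Suppose that a $k\times h$ matrix polynomial $P$ of degree less than $q$ satisfies*
$$
\|v(Pc)\|^2\le\beta\|c\|^2\quad(c\in\mathbb R^h),\qquad \sigma_{\min}(P(\lambda))\ge T_j(2\lambda/b-1)\quad(\lambda\ge b).
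$$
*Then*
$$
\kappa_q(\lambda)\ge\frac{\chi_h}{\beta}\,\lambda\,T_j(2\lambda/b-1)^2\qquad(\lambda\ge b). \tag{5.3}
$$
*If also $\Gamma=4(kq+1)\beta/(b\chi_h)\ge1$, then $\log(U_q/b)\le(1+\log\Gamma)^2/(16j^2)$.*

*Proof.* Using the polynomials $Pc$ in (2.2) gives $Q_\lambda(\omega)\ge\lambda\|P(\lambda)^*\omega\|^2/\beta$. The squared norm is at least $\sigma_{\min}(P(\lambda))^2$ times a chi-squared variable with $h$ degrees of freedom. This proves (5.3).

Choose $t=b\cosh^2y$ with $y=(\log\Gamma)/(4j)$. Write $\lambda>t$ as $\lambda=b\cosh^2(y+x)$ with $x>0$. Then
$$
1-\frac t\lambda\le\log\frac\lambda t=2\int_y^{y+x}\tanh w\,dw\le2yx+x^2 .
$$
By (2.5) and (5.3),
$$
(kq+1)\frac{\lambda-t}{1+\kappa_q(\lambda)}\le b\,\mathrm e^{-4jx}(2yx+x^2)\le b\,\frac{2\log\Gamma+1}{16j^2}=:bz .
$$
The second inequality uses $w\mathrm e^{-w}\le1$ and $w^2\mathrm e^{-w}\le1$. Hence $U_q\le b(\mathrm e^{y^2}+z)\le b\,\mathrm e^{y^2+z}$, and $y^2+z=(1+\log\Gamma)^2/(16j^2)$. ∎

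*Proof of Theorem 5.2.* We use a standard Gaussian estimate [10, Props. 10.1, 10.3]. Suppose $D$ is psd with $\|D\|=b$ and $\operatorname{tr}D=b\rho$, and $G$ is Gaussian with $h$ columns. With probability at least $1-\delta$,
$$
\|D^{1/2}G\|^2\le\beta:=b\bigl(\sqrt\rho+\sqrt h+\sqrt{2\log(1/\delta)}\bigr)^2. \tag{5.4}
$$
For this $\beta$, we have $1+\log\Gamma=\Lambda_q(\rho,h)$. Also $\Gamma\ge1$, because Markov's inequality gives $\chi_h\le2h$. It remains to construct the witnesses.

*Part 1.* Put $h=k-r$ and $b=\lambda_{r+1}$. As a function of $\omega_1,\dots,\omega_r$, choose a $k\times h$ matrix $Z$ whose columns are orthonormal and orthogonal to these vectors. Set $P(\lambda)=T_{q-1}(2\lambda/b-1)Z$. Then
$$
\|v(Pc)\|^2\le\sum\nolimits_{i>r}\lambda_i(\omega_i^*Zc)^2 .
$$
The vectors $Z^*\omega_i$ for $i>r$ are independent and Gaussian. Apply (5.4) with $D=\operatorname{diag}(\lambda_{r+1},\lambda_{r+2},\dots)$, and then Lemma 5.5 with $j=q-1$. The event (5.4) does not depend on $q$.

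*Part 2.* Write $\Omega=[\,\Omega'\ \ \Omega''\,]$, where $\Omega''$ has $h$ columns. Let $\mathcal K'$ be the Krylov space of $\Omega'$ at depth $q-j$, and let $\Pi^\perp$ project onto its orthogonal complement. Put $B=\Pi^\perp H\Pi^\perp$. Then $R=H^{1/2}\Pi^\perp H^{1/2}$ and $\|B\|=\|R\|=:b$.

We claim that, for $0\le\ell\le j$,
$$
B^\ell\,\Pi^\perp H^{1/2}\Omega''c=v(P^{(\ell)}c),
$$
where $P^{(\ell)}$ has degree at most $q-j-1+\ell$ and its bottom $h\times h$ block is $\lambda^\ell I$. Indeed, multiplying a vector by $H$ multiplies its polynomial by $\lambda$. Applying $\Pi^\perp$ subtracts an element of $\mathcal K'$, which changes only the top $k-h$ rows, by a polynomial of degree less than $q-j$. The claim follows by induction.

If $R=0$, then $v(P^{(0)}c)=0$ for every $c$. Thus $\kappa_q(\lambda)=\infty$ for all $\lambda>0$, and $U_q=0$.

Otherwise, a linear combination of the $P^{(\ell)}$ gives a polynomial $P$ of degree less than $q$, with bottom block $T_j(2\lambda/b-1)I$, such that
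$$
v(Pc)=T_j(2B/b-I)\,\Pi^\perp H^{1/2}\Omega''c .
$$
The matrix $T_j(2B/b-I)$ is a contraction, so $\|v(Pc)\|\le\|R^{1/2}\Omega''c\|$. Since $R$ and $\Omega''$ are independent, (5.4) applies conditionally with $D=R$. Lemma 5.5 completes the proof. ∎

## 6. Analysis of stopping rules

In this section, we analyze the cross-moment certificate and prove two lower bounds. The proof of the first result appears in Section 6.1.

**Theorem 6.1 (Cross-moment bounds).** *Fix a psd matrix $H$ and $k\ge2$. With probability at least $1-2\delta$,*
$$
\lambda_{r+1}\le t_{r,q}\quad\text{and}\quad e_q\le\min\{U_q,V_q\}\qquad\text{for all }q\ge1,\ 0\le r\le k/2-1 .
$$
*For fixed $q$ and $r$ with $\lambda_{r+1}>0$, put $\rho=\sum_{i>r}\lambda_i/\lambda_{r+1}$. With probability at least $1-\delta$,*
$$
\log\frac{t_{r,q}}{\lambda_{r+1}}\le\frac1{q^2}+\frac{\bigl[\log\bigl(2+2k\sqrt{\rho/\delta}\,/\gamma_q\bigr)\bigr]^2}{(4q-2)^2}. \tag{6.1}
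$$

For large $\rho$ and $q$, the leading term in (6.1) is $(\log\rho)^2/(64q^2)$. This is one quarter of the corresponding term in Theorem 5.2.

A *stopping rule* $T$ decides whether to stop at depth $q$ from $\Omega$, the products computed so far, and private randomness. It is *$\delta$-valid* for tolerance $\tau$ if
$$
\mathbb P\{T<\infty\text{ and }e_T>\tau\}\le\delta\qquad\text{for every input matrix}.
$$
Theorem 6.1 shows that Algorithm 4.1 is $2\delta$-valid.

For the lower bounds, we give the input a *random orientation*. The eigenvectors of $H$ form a uniformly random orthogonal matrix. For `RBKI`, we take $A=WH^{1/2}$ with an independent, uniformly random orthogonal matrix $W$. The laws of $e_q$, $U_q$, and $V_q$ do not depend on the orientation.

We study the following signal-plus-noise model as $N\to\infty$.

- The eigenvalues $\lambda_1\ge\dots\ge\lambda_r>\tau>1$ are fixed.
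- The other eigenvalues, called the *bulk*, lie in $[0,1]$.
- Uniformly, each subinterval of $[0,1]$ of length $(\log N)^{-3}$ contains at least $N^{1-o(1)}$ bulk eigenvalues.

**Theorem 6.2 (Optimal stopping).** *In this model, fix $k\ge2r+2$ and $\varepsilon,\delta\in(0,1)$. Put $\varphi(x)=\operatorname{arcosh}(2x-1)$ and*
$$
q_\star=\max\left\{\frac{\log N}{2\varphi(\lambda_r)},\ \frac{\log N}{4\varphi(\tau)}\right\},
$$
*omitting the first term if $r=0$.*

1. *Algorithm 4.1 stops by depth $\lceil(1+\varepsilon)q_\star\rceil$ with probability $1-o(1)$.*
2. *For a randomly oriented input, every $\delta$-valid rule stops by depth $(1-\varepsilon)q_\star$ with probability at most $\delta+o(1)$.*

The proof appears in Sections 6.1 and 6.2. Both bounds hold for every bulk in the model, and $q_\star$ does not depend on the block size.

For comparison, suppose we stop as soon as the signal is captured and then check the error with a separate Lanczos run. The usual Chebyshev guarantee for that run requires $T_q(2\tau-1)^2\approx N$. The total depth is then
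$$
\frac{\log N}{2\varphi(\lambda_r)}+\frac{\log N}{2\varphi(\tau)},
$$
which lies between $2q_\star$ and $3q_\star$.

Our last result shows that Theorem 5.2 must give up a column. The proof appears in Section 6.3.

**Proposition 6.3 (One spare column is necessary).** *Suppose a randomly oriented input has an eigenvalue $\lambda>\tau$ of multiplicity exactly $k$ and a null space of dimension $n$. As $n\to\infty$ with $k$ fixed, every $\delta$-valid rule with block size $k$ satisfies*
$$
\mathbb P\{T<\infty\}\le2k^{1/4}\delta^{1/2}+o(1).
$$

For example, the iteration recovers a rank-$k$ orthogonal projection exactly in one step, but it cannot certify this fact with high confidence at any depth. For $k=1$, the obstruction applies as soon as any simple eigenvalue exceeds the tolerance.

### 6.1. Upper bounds

*Proof of Theorem 6.1.* Let $G$ be an $n\times n$ Gaussian matrix. The rows of $G^{-1}$ have norms $1/d_i$, where $d_i$ is the distance from column $i$ of $G$ to the span of the other columns. Each $d_i$ has the law of the absolute value of a standard normal variable. Hence $\sigma_{\min}(G)\ge\min_id_i/\sqrt n$, and
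$$
\mathbb P\{\sigma_{\min}(G)<x\}\le n^{3/2}x. \tag{6.2}
$$

Fix $q$, $r$, and a scale $b<\lambda:=\lambda_{r+1}$. The function $f_b$ is positive and increasing on $[b,\infty)$. Therefore,
$$
\sigma_{\min}(f_b(H)\Omega_2)\ge f_b(\lambda)\,\sigma_{\min}(G_2),\qquad G_2=[\,u_1\ \cdots\ u_{r+1}\,]^*\Omega_2 .
$$
Let $Y$ be an orthonormal basis for the range of $f_b(H)\Omega_2$. By independence, $G_1=\Omega_1^*Y$ is Gaussian, and
$$
\mu_r(b)\ge f_b(\lambda)\,\sigma_{\min}(G_1)\,\sigma_{\min}(G_2).
$$
Apply (6.2) twice with $x=\sqrt{\gamma_qb/\lambda}$. Except with probability $2(r+1)^{3/2}\sqrt{\gamma_qb/\lambda}$,
$$
\mu_r(b)\ge\gamma_q\,T_{2q-1}(2\lambda/b-1). \tag{6.3}
$$

The sum of $\sqrt{b/\lambda}$ over grid points $b<\lambda$ is at most $1+2q^2\le3q^2$. Summing also over $r$, the failure probability at depth $q$ is at most
$$
6q^2(k/2)^{5/2}\sqrt{\gamma_q}\le q^2k^3\sqrt{\gamma_q}=\frac{\delta}{q(q+1)} .
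$$
Thus all the inequalities (6.3) hold together with probability at least $1-\delta$.

Write $\lambda=b\cosh^2y$. Then (2.5) and (6.3) give $(4q-2)y\le\log(2\mu_r(b)/\gamma_q)$. Hence each term of (4.1) with $b<\lambda$ is at least $\lambda$. The terms with $b\ge\lambda$ have the same property, so $\lambda_{r+1}\le t_{r,q}$.

Next, Lemma 5.4 with $t=\lambda_{r+1}$ gives $e_q\le\lambda_{r+1}+\sum_{i\le r}\lambda_is_i$. On the event (5.2), we conclude that $e_q\le V_q$ as well as $e_q\le U_q$.

To prove (6.1), take the least grid point $b\ge\lambda_{r+1}$, so that $b\le\mathrm e^{1/q^2}\lambda_{r+1}$. The matrix $f_b(H)$ differs by rank at most $r$ from
$$
F=\sum\nolimits_{i>r}f_b(\lambda_i)u_iu_i^*,\qquad \|F\|_{\rm F}^2\le\sum\nolimits_{i>r}(\lambda_i/b)^2\le\rho .
$$
It follows that
$$
\mathbb E\,\mu_r(b)^2\le\mathbb E\|\Omega_1^*F\Omega_2\|_{\rm F}^2\le k^2\|F\|_{\rm F}^2. \tag{6.4}
$$
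Markov's inequality and (2.5) give (6.1). ∎

*Proof of Theorem 6.2, part 1.* Put $q=\lceil(1+\varepsilon)q_\star\rceil$. The numbers $\alpha_q$, $\gamma_q$, and $\chi_{k-r}$ are bounded below by negative powers of $\log N$. Each assertion below holds with probability $1-o(1)$.

Use the scale $b=1$. The argument for (6.4) gives $\mu_r(1)\le N^{1/2+o(1)}$. Hence
$$
t_{r,q}\le\cosh^2\left(\frac{(1+o(1))\log N}{8q}\right)\le\cosh^2\left(\frac{\varphi(\tau)}{2(1+\varepsilon)}\right)+o(1).
$$
Since $\cosh^2(\varphi(\tau)/2)=\tau$, this bound stays below $\tau$ by a fixed margin.

It remains to show that the second term of (4.2) vanishes when $r\ge1$. Use the witness from Theorem 5.2, part 1, with $b=1$ and $\beta=N^{1+o(1)}$. Then (5.3) gives
$$
\kappa_q(\lambda)\ge\lambda\,\mathrm e^{2(q-1)\varphi(\lambda)}N^{-1-o(1)}\qquad\text{for all }\lambda\ge1 .
$$
Choose $\lambda'\in(1,\lambda_r)$ with $(1+\varepsilon)\varphi(\lambda')\ge(1+\varepsilon/2)\varphi(\lambda_r)$. Then $\kappa_q(\lambda)\ge\lambda N^{\varepsilon/2-o(1)}$, uniformly for $\lambda\ge\lambda'$.

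Because $\alpha_q\to0$, Lemma 5.3 shows that $s_1+\dots+s_r=o(1)$. Lemma 5.4 now yields $\theta_r\ge\lambda'$. The second term of (4.2) is therefore $o(1)$, and $V_q\le\tau$. ∎

### 6.2. The lower bound

We first observe that a stopping rule can learn about the spectrum only through the moments.

**Lemma 6.4 (Reduction to moments).** *For a randomly oriented input, condition on the moments (2.1). The conditional law of the data through depth $q$ does not depend on the spectrum.*

*Proof.* For `NysBKI`, the data are determined by $M_{q+1}$, whose law is invariant under left multiplication by orthogonal matrices. Given its Gram matrix, it is therefore uniform on the corresponding orbit. For `RBKI`, the data are determined by the pair $(M_{q+1},AM_q)$, whose law is invariant under separate rotations of the two members. In both cases, the blocks of the Gram matrices are the moments (2.1). ∎

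We need two polynomial estimates. Let $f$ have degree at most $d$, where $1\le d=O(\log N)$, and write $\|f\|_\infty$ for its maximum modulus on $[0,1]$. Then
$$
\sum_{\rm bulk}f(\lambda_i)^2\ge\sum_{\rm bulk}\lambda_if(\lambda_i)^2\ge N^{1-o(1)}\|f\|_\infty^2, \tag{6.5}
$$
$$
|f(x)|\le\mathrm e^{d\varphi(x)}\|f\|_\infty\qquad(x\ge1). \tag{6.6}
$$
Estimate (6.6) is the extremal property of Chebyshev polynomials. For (6.5), the Markov brothers' inequality $\|f'\|_\infty\le2d^2\|f\|_\infty$ shows that $|f|\ge\|f\|_\infty/2$ on a subinterval of length $1/(4d^2)$. The right half of this interval lies above $1/(8d^2)$ and contains $N^{1-o(1)}$ eigenvalues. Removing one bulk eigenvalue does not affect (6.5).

**Lemma 6.5 (Cost of capture).** *Suppose $H$ has a bulk as in the model and a fixed eigenvalue $\lambda>1$. If $2q\varphi(\lambda)\le(1-c)\log N$ for a constant $c>0$, then $e_q\ge\lambda-o(1)$ with probability $1-o(1)$.*

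*Proof.* Let $\psi_0,\dots,\psi_{q-1}$ be a basis for the scalar polynomials of degree less than $q$, orthonormal for the weights $\lambda_i$ on the bulk. By (6.5), $\|\psi_a\|_\infty^2\le N^{-1+o(1)}$. Write $p=\sum_a\psi_ac_a$ with $c_a\in\mathbb R^k$.

Consider $\sum_{\rm bulk}\lambda_i(\omega_i^*p(\lambda_i))^2$ as a quadratic form in the $kq$ coefficients. Its matrix has mean $I$. Each entry has variance at most
$$
2\sum\nolimits_{\rm bulk}\lambda_i^2\psi_a(\lambda_i)^2\psi_{a'}(\lambda_i)^2\le N^{-1+o(1)}.
$$
Since $kq=O(\log N)$, the matrix dominates $I/2$ with probability $1-o(1)$.

On this event, every $p$ that satisfies the constraint in (5.1) has $\sum_a\|c_a\|^2\le2$. By (6.6),
$$
\|p(\lambda)\|^2\le2\sum\nolimits_a\psi_a(\lambda)^2\le N^{-c+o(1)} .
$$
Thus the cotangent in (5.1) tends to zero for the eigenvector $u$ of $\lambda$. Finally, $e_q\ge u^*(H-\hat H_q)u=\lambda\sin^2\angle(u,\mathcal K_q)$. ∎

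The next lemma says that bulk fluctuations mask a small change in the moments. Its proof appears in Appendix A.

**Lemma 6.6 (Shifting Gaussian quadratic forms).** *Let $F_1,\dots,F_D$ be symmetric matrices that are orthonormal in the trace inner product, with $\|F_a\|\le\eta$. For a Gaussian vector $g$, put $\Psi=(g^*F_ag)_{a\le D}$. If $D\to\infty$ and $D^4\eta\to0$, then, uniformly in $\Delta\in\mathbb R^D$,*
$$
d_{\rm TV}(\Psi+\Delta,\Psi)\le\|\Delta\|+o(1).
$$

*Proof of Theorem 6.2, part 2.* Put $q=\lfloor(1-\varepsilon)q_\star\rfloor$. Since the error is nonincreasing, validity implies that, for every input,
$$
\mathbb P\{T\le q\}\le\delta+\mathbb P\{e_q\le\tau\}. \tag{6.7}
$$
If the first term attains the maximum in $q_\star$, apply Lemma 6.5 with $\lambda=\lambda_r$ to finish the proof.

Otherwise, choose a fixed $\tau'>\tau$ so close to $\tau$ that
$$
2q\varphi(\tau')\le(\tfrac12-\tfrac\varepsilon4)\log N. \tag{6.8}
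$$
Construct $H'$ by raising one bulk eigenvalue $\lambda_{i_0}$ to $\tau'$. Lemma 6.5 and (6.7) give $\mathbb P_{H'}\{T\le q\}\le\delta+o(1)$. By Lemma 6.4, it suffices to show that the moments of $H$ and $H'$ are $o(1)$ apart in total variation.

Let $\mathcal I$ index the other bulk eigenvalues. Choose a basis $f_0,\dots,f_{2q}$ for the polynomials of degree at most $2q$, orthonormal for the counting measure on $(\lambda_i)_{i\in\mathcal I}$. By (6.5), $\|f_a\|_\infty\le N^{-1/2+o(1)}$. Let $S$ range over an orthonormal basis of symmetric $k\times k$ matrices. The moments are in linear bijection with the numbers $\operatorname{tr}(S\,\Omega^*f_a(H)\Omega)$.

Stack the vectors $(\omega_i)_{i\in\mathcal I}$ into a Gaussian vector $g$. Their contributions to these numbers are quadratic forms in $g$ with matrices
$$
\operatorname{diag}(f_a(\lambda_i):i\in\mathcal I)\otimes S .
$$
These matrices satisfy Lemma 6.6 with $D=(2q+1)k(k+1)/2$ and $\eta=N^{-1/2+o(1)}$.

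Now condition on the vectors $\omega_i$ with $i\notin\mathcal I$. Passing from $H$ to $H'$ adds a fixed shift $\Delta$, where
$$
\|\Delta\|^2=\|\omega_{i_0}\|^4\sum\nolimits_a\bigl(f_a(\tau')-f_a(\lambda_{i_0})\bigr)^2\le\|\omega_{i_0}\|^4N^{-\varepsilon/2+o(1)}.
$$
The inequality follows from (6.6) and (6.8). Apply Lemma 6.6 and average over the conditioning. ∎

### 6.3. Repeated eigenvalues

*Proof of Proposition 6.3.* Construct $H'$ by raising one zero eigenvalue to $\lambda$. Its $\lambda$-eigenspace has dimension $k+1$, so it contains a nonzero vector orthogonal to the columns of $\Omega$. This vector is orthogonal to every $\mathcal K_q$. Hence $e_q\ge\lambda>\tau$ at all depths, and $\mathbb P_{H'}\{T<\infty\}\le\delta$.

For both inputs, the moments are the same function of the independent Wishart matrices $\sum\omega_i\omega_i^*$ attached to the distinct eigenvalues. Only two of these matrices change in law. The Wishart density shows that adding one degree of freedom multiplies the density by the square root of the determinant, normalized to have mean one.

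At the eigenvalue zero, the degrees of freedom are $n$ and $n-1$. By the law of large numbers, the density ratio tends to one in mean. This change therefore costs $o(1)$ in total variation.

At the eigenvalue $\lambda$, the density ratio under $H$ has the law of $L=\prod_{j\le k}\xi_j/\mathbb E\xi_j$. Here the $\xi_j$ are independent chi variables with $j$ degrees of freedom. The density of $\xi_1$ is at most one, and $\mathbb E\xi_j^{-1}=1/\mathbb E\xi_{j-1}$ for $j\ge2$. Thus
$$
\mathbb P\{L<x\}\le x\,\mathbb E\xi_1\prod_{j=2}^k\frac{\mathbb E\xi_j}{\mathbb E\xi_{j-1}}=x\,\mathbb E\xi_k\le x\sqrt k .
$$
By Lemma 6.4, $\mathbb P_H\{T\le q\}\le x\sqrt k+\delta/x+o(1)$, uniformly in $q$. Choose $x=\delta^{1/2}k^{-1/4}$ and let $q\to\infty$. ∎

## 7. Conclusion

`RBKI` and `NysBKI` already compute enough information to certify their spectral-norm error. The sensitivity certificate holds at every depth, attains the gapless rate, and needs one spare column. For a signal buried in noise, cross moments reduce the stopping time to the least value that any valid rule can achieve, to leading order.

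Three matters remain open. The analysis assumes exact arithmetic, and we have not tested the certificates numerically. The constant $\gamma_q$ is conservative, so $V_q$ may improve on $U_q$ only in very high dimensions unless it is sharpened. Finally, the optimal stopping time for block sizes below $2r+2$ is not determined here.

## Appendix A. Proof of Lemma 6.6

Write $g=(y+z)/\sqrt2$ with independent Gaussian vectors $y$ and $z$, and set $J=[\,F_1y\ \cdots\ F_Dy\,]$. The matrix $J^*J$ has mean $I$. Its entry $y^*F_aF_{a'}y$ has variance at most $2\|F_aF_{a'}\|_{\rm F}^2\le2\eta^2$. Hence
$$
\mathbb E\|J^*J-I\|_{\rm F}^2\le2D^2\eta^2. \tag{A.1}
$$
In particular, $J$ has full column rank with probability $1-o(1)$, and we work on this event.

Put $E=J(J^*J)^{-1/2}$, and decompose $z=Ew+z_\perp$ with $w=E^*z$. Given $(y,z_\perp)$, the vector $w$ is Gaussian in $\mathbb R^D$. Expanding the quadratic forms gives $\Psi=c+w+\mathcal R(w)$, where $c$ depends only on $(y,z_\perp)$ and
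$$
\mathcal R(w)=\bigl((J^*J)^{1/2}-I\bigr)w+\bigl(z_\perp^*F_aEw+\tfrac12w^*E^*F_aEw\bigr)_{a\le D}.
$$

Conditionally on $y$, the mean of $\sum_a\|E^*F_az_\perp\|^2$ is at most $D^2\eta^2$. Together with (A.1), this shows that the linear part of $\mathcal R$ has norm at most $D^{3/2}\eta$ with probability $1-o(1)$. On the ball $\|w\|\le D$, the derivative of the quadratic part also has norm at most $D^{3/2}\eta$. Thus
$$
\|\mathcal R'(w)\|\le\nu:=2D^{3/2}\eta\qquad\text{for }\|w\|\le D .
$$

Fix $(y,z_\perp)$ for which this bound holds. The map $\Phi(w)=w+\mathcal R(w)$ is injective on the ball, and its Jacobian determinant is $1+O(D\nu)$. Since $\mathcal R(0)=0$,
$$
\bigl|\|\Phi(w)\|^2-\|w\|^2\bigr|\le3\nu D^2=o(1).
$$
Restrict the Gaussian measure to the ball and push it forward by $\Phi$. By a change of variables, the resulting density is at most $1+o(1)$ times the Gaussian density. The ball has probability at least $1-1/D$, so $d_{\rm TV}(\Phi(w),w)=o(1)$.

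Finally, $d_{\rm TV}(w+\Delta,w)\le\|\Delta\|$. The triangle inequality proves the claim conditionally on $(y,z_\perp)$, and averaging completes the proof. ∎
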